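\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[An exact Wilks theorem after random completion]
{An exact Wilks theorem after random completion for the ergodic Heston process and related diffusions}
\author{Claude}
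\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximum likelihood estimator of the four drift parameters of a continuously observed Heston process with $a>2$ and $b<0$. We add to the score and to the observed information an explicit random term, whose law depends on the parameters and whose size is logarithmic in the horizon $T$. For every $T>0$, the completed estimator has an elementary density, and its likelihood ratio statistic and four squared studentized errors are exactly chi-square. For the unmodified statistics, it follows that the chi-square tail approximation has vanishing relative error at all levels $o(T/\log^2T)$. The results on the density and the likelihood ratio also hold, in any dimension, for stable Ornstein-Uhlenbeck processes, for ergodic $p\times p$ Wishart processes with symmetric drift and degree larger than $p+1$, and for reversible polynomial diffusions on bounded domains with positive boundary exponents.
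\end{abstract}
\maketitle

\section{Introduction}
A stochastic volatility model is calibrated on a finite record, so one needs the distribution of the estimation error at a finite horizon, including its tails. We address this question for the model of Heston \cite{Hes}, in which the variance $X_t$ and the log-price $Y_t$ solve
\begin{equation}\label{hm}
\left\{\begin{aligned}
\dd X_t&=(a+bX_t)\,\dd t+2\sqrt{X_t}\,\dd B_t,\\
\dd Y_t&=(c+dX_t)\,\dd t+2\sqrt{X_t}\,\dd \wt B_t.
\end{aligned}\right.
\end{equation}
Here $\wt B=\rho B+\sqrt{1-\rho^2}\,W$, the Brownian motions $B$ and $W$ are independent, $\rho\in(-1,1)$ is known, and $X_0=x_0>0$. We assume that $a>2$ and $b<0$, so that $X$ is ergodic and stays positive. The trajectory is observed on $[0,T]$ and $\theta=(a,b,c,d)$ is unknown. Set
$$
M_t=\int_0^t\begin{pmatrix}X_s^{-1/2}\\X_s^{1/2}\end{pmatrix}\dd B_s,\qquad
N_t=\int_0^t\begin{pmatrix}X_s^{-1/2}\\X_s^{1/2}\end{pmatrix}\dd \wt B_s,\qquad
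\cM_t=\begin{pmatrix}M_t\\N_t\end{pmatrix},
$$
$$
K_t=\langle M\rangle_t=\begin{pmatrix}\int_0^tX_s^{-1}\dd s&t\\t&\int_0^tX_s\,\dd s\end{pmatrix},\qquad
R=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.
$$
The unconstrained maximum likelihood estimator (MLE), the likelihood ratio statistic and the studentized errors are
\begin{equation}\label{stat}
\begin{gathered}
\wh\theta_T=\theta+2\,(I_2\otimes K_T^{-1})\cM_T,\qquad
Q_T=\cM_T^\tp(R\otimes K_T)^{-1}\cM_T,\\
t_{i,T}=\frac{(\wh\theta_T-\theta)_i}{2\,(R\otimes K_T^{-1})_{ii}^{1/2}},\qquad 1\le i\le4 .
\end{gathered}
\end{equation}

The existing theory is asymptotic. Limit laws were obtained in \cite{Ov} for $(a,b)$ and in \cite{BP} for $\theta$. They imply Wilks' theorem, that is, the convergence of $Q_T$ to $\chi^2_4$. Large deviations were established in \cite{Z} for one parameter and in \cite{dR1} for the couple $(a,b)$. Du Roy de Chaumaray \cite{dR2} proved a moderate deviation principle (MDP) for $\wh\theta_T$. Sharp expansions of tail probabilities are known in one-parameter problems, see for instance \cite{BR}. For the Jacobi, Wishart and Wright-Fisher processes we refer to \cite{DZ}, \cite{AKR} and \cite{Jen}.

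The purpose of this paper is to exhibit an exact law behind these limit theorems. We add to $(\cM_T,K_T)$ a random term of size $O(\log T)$, which we call a completion. The statistics \eqref{stat} then have elementary laws for every $T>0$, and Wilks' theorem becomes an identity. The law of the completion depends on the parameter, and this cannot be avoided (Remark \ref{needed}). Exact randomized pivots can of course be produced in any model by simulation. What matters here is that the laws are in closed form, and that the perturbation is small enough to give the tails of the unmodified statistics with a relative error.

Our starting point is a feature of the proof in \cite{dR2}. The off-diagonal entry of $K_T$ is deterministic, and the rate function of its diagonal, recalled in Appendix C of \cite{dR2}, is the exponent of a density introduced by Sabot, Tarr\`es and Zeng \cite{STZ} for the vertex reinforced jump process, in the form given by Letac and Weso\l owski \cite{LW}. We show that the completed information has exactly this density. The same holds for a class of polynomial diffusions, where the logarithm of the completed MLE turns out to be the field of the supersymmetric hyperbolic sigma model of \cite{DSZ}.

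The closest exact results that we know are the following. Shuster \cite{Sh} found the exact $\chi^2_1$ pivot of the inverse Gaussian law. Our densities have the form of Barndorff-Nielsen's approximation \cite{BN}, which is exact only in special families \cite{BJ}. Sabot and Zeng \cite{SZ} realized the law of \cite{STZ} through hitting times of Brownian motions with a specially designed interaction. Their Markov property, and the convolution property in \cite{LW}, are relatives of our Lemma \ref{comp}. The computation of Laplace transforms by a change of parameters is classical and is used in \cite{dR2}.

Section 2 states the results. Section 3 develops the method for a general quadratic likelihood, and Sections 4 and 5 apply it. The technical proofs are gathered in three appendices.

\section{Main results}
We write $\phi(\cdot\,;D)$ for the centered Gaussian density with covariance $D$, and $D>0$ when $D$ is positive definite. Fix $T>0$ and set
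$$
\tau=T\wedge\inf\{t: X_t\ge x_0+T\},\qquad \kappa_T=1+\log(1+T/x_0).
$$
To real numbers $D_1$ and $D_2$ we associate
$$
D=\begin{pmatrix}D_1&T-\tau\\T-\tau&D_2\end{pmatrix},\qquad
\mu=\frac12\begin{pmatrix}\kappa_T-\log(X_\tau/x_0)\\-X_\tau-2(T-\tau)\end{pmatrix}
-\frac12\,D\begin{pmatrix}a-2\\b\end{pmatrix}.
$$
Given the trajectory, draw $(D_1,D_2)$ with density
\begin{equation}\label{draw}
\tfrac14(a-2)|b|\,\phi(\mu;D)\,\mathbf 1_{D>0}.
\end{equation}
We shall see that this is a probability density. The event $\{\tau<T\}$ is exponentially unlikely. Outside it, $D_1$ and $D_2$ are simply last passage times of two independent Brownian motions with drift. With an independent standard Gaussian vector $G$ of $\dR^2$, put
$$
\wt K_T=K_\tau+D,\qquad
\wt\cM_T=\cM_\tau+\begin{pmatrix}\mu\\ \rho\mu+\sqrt{1-\rho^2}\,D^{1/2}G\end{pmatrix}.
$$
Define $\wt\theta_T$, $\wt Q_T$ and $\wt t_{i,T}$ by \eqref{stat}, with $(\wt\cM_T,\wt K_T)$ in place of $(\cM_T,K_T)$.

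\begin{thm}\label{exact}
Let $a>2$, $b<0$ and $T>0$.
\begin{enumerate}
\item[(i)] The vector $\wt\theta_T$ has the density
\begin{equation}\label{densH}
\frac{(a-2)\,b}{(\alpha-2)\,\beta}\;
\phi\big(\vartheta-\theta;\,4R\otimes\bK_T(\alpha,\beta)^{-1}\big)
\end{equation}
on the set of $\vartheta\in\dR^4$ whose first two coordinates satisfy $\alpha>2$ and $\beta<0$, where
$$
\bK_T(\alpha,\beta)=\begin{pmatrix}(\kappa_T-\beta T)/(\alpha-2)&T\\T&-(x_0+\alpha T)/\beta\end{pmatrix}.
$$
\item[(ii)] The law of $\wt Q_T$ is $\chi^2_4$.
\item[(iii)] For $1\le i\le 4$, the law of $\wt t_{i,T}^{\;2}$ is $\chi^2_1$.
\end{enumerate}
\end{thm}

The second result returns to the unmodified statistics.

\begin{thm}\label{tails}
Let $a>2$ and $b<0$. There are $\gamma,C>0$, depending on $\theta$, $\rho$ and $x_0$, such that for all $T\ge C$ and $0\le r\le\gamma\sqrt T$,
\begin{equation}\label{couple}
\dP\Big(|\wh\theta_T-\wt\theta_T|>\frac{C\log T}{T},\ \max(Q_T,\wt Q_T)\ge r^2\Big)\le T^{-3}e^{-r^2/2}
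\end{equation}
and
\begin{equation}\label{ratio}
\left|\log\frac{\dP(Q_T>r^2)}{\dP(\chi^2_4>r^2)}\right|\le C\,\frac{(1+r)\log T}{\sqrt T}.
\end{equation}
The bound \eqref{ratio} also holds with $t_{i,T}^2$ and $\chi^2_1$ in place of $Q_T$ and $\chi^2_4$.
\end{thm}

We next consider three other families, each started from a fixed point $x_0$ of its open state space. The unknown parameter $\theta$ ranges over an open set $\Theta$ of dimension $n$.

\smallskip
\noindent\textbf{(OU)} The process solves $\dd X_t=-\theta X_t\,\dd t+\dd B_t$ in $\dR^p$. The set $\Theta$ consists of all real $p\times p$ matrices, symmetric or not, whose eigenvalues have positive real parts.

\smallskip
\noindent\textbf{(W)} The process is the Wishart process \cite{Bru} on positive definite $p\times p$ matrices,
$$
\dd X_t=\big((p+1+4\theta_1)I_p-2\theta_2X_t-2X_t\theta_2\big)\dd t+\sqrt{X_t}\,\dd B_t+\dd B_t^\tp\sqrt{X_t},
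$$
where $\theta_1>0$ and $\theta_2$ is symmetric positive definite.

\smallskip
\noindent\textbf{(P)} Let $\cD$ be a bounded connected open subset of $\dR^p$. Let $g$ be a symmetric matrix of polynomials of degree at most two, positive definite on $\cD$. Let $P_1,\dots,P_n$ be pairwise non-proportional irreducible polynomials, with $0<P_i<1$ on $\cD$ and $\prod_iP_i=0$ on $\partial\cD$. Assume that $g\nabla P_i=P_iF_i$ for affine vector fields $F_i$. The generator is
$$
\tfrac12\dv(g\nabla\,\cdot\,)+\sum_i\theta_i\,F_i\cdot\nabla,\qquad\theta\in\Theta=(0,\infty)^n .
$$
These are the polynomial diffusions of \cite[Section 2]{BOZ} with reversible measure $\prod_iP_i^{2\theta_i}\dd x$. They include the Wright-Fisher diffusion with $n$ alleles and Dirichlet parameters $2\theta_i+1$.

\smallskip
In each case, $\wh\theta_T$ denotes the unconstrained MLE and $Q_T$ twice the log-likelihood ratio of $\wh\theta_T$ to $\theta$.

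\begin{thm}\label{others}
In the models {\rm(OU)}, {\rm(W)} and {\rm(P)}, for all $\theta\in\Theta$ and $T>0$, the completed estimator $\wt\theta_T$ constructed in Section 5 has the density
\begin{equation}\label{densG}
\frac{J(\theta)}{J(\vartheta)}\,\phi\big(\vartheta-\theta;\,\bH_T(\vartheta)^{-1}\big),\qquad\vartheta\in\Theta,
\end{equation}
where the polynomial $J$ and the rational function $\bH_T$ are given in that section. The variable $\wt Q_T=\langle\wt\theta_T-\theta,\bH_T(\wt\theta_T)(\wt\theta_T-\theta)\rangle$ has the law $\chi^2_n$. Moreover, \eqref{couple} and \eqref{ratio} hold with $\chi^2_n$ in place of $\chi^2_4$, for $T\ge C$ and $0\le r\le\gamma\sqrt T$, with constants depending on the model, $\theta$ and $x_0$.
\end{thm}

\begin{rem}
For a candidate value $\theta$, the variable $\wt Q_T=\wt Q_T(\theta)$ can be computed from the data and from auxiliary random numbers. The randomized region $\{\theta:\wt Q_T(\theta)\le q\}$ therefore has coverage exactly $\dP(\chi^2_n\le q)$ at every horizon, with $n=4$ for \eqref{hm}. Part (iii) of Theorem \ref{exact} does not give exact intervals when $(a,b)$ is a nuisance parameter, because \eqref{draw} depends on it. The ordinary studentized intervals are covered by Theorem \ref{tails}.
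\end{rem}

\begin{rem}\label{needed}
No estimator, even with a parameter-free randomization, has the density \eqref{densH} for all $\theta$. Indeed, as $b\uparrow0$, this density tends to zero locally uniformly on $\{\alpha>2,\beta<0\}$. But the law of the trajectory converges in total variation to the equivalent law with $b=0$. Such an estimator would thus keep a positive mass on some compact subset.
\end{rem}

\section{Exact law for a quadratic likelihood}
Let $E$ be a Euclidean space of dimension $n$. To a pair $s=(z,H)$, with $z\in E$ and $H$ a symmetric operator on $E$, we associate the log-likelihood and the score
$$
\ell_s(\theta)=\langle\theta,z\rangle-\tfrac12\langle\theta,H\theta\rangle,\qquad m_\theta(s)=z-H\theta .
$$
Both are linear in $s$. If $H>0$, we set $\wh\theta(s)=H^{-1}z$ and
\begin{equation}\label{Qs}
Q_\theta(s)=\langle m_\theta(s),H^{-1}m_\theta(s)\rangle=\langle z,H^{-1}z\rangle-2\ell_s(\theta).
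\end{equation}
Otherwise we set $\wh\theta(s)=0$ and $Q_\theta(s)=+\infty$.

Fix a linear space $\cV$ of such pairs, \emph{of the same dimension $n$ as the parameter}, with a Lebesgue measure $\dd s$. Let $J(\theta)$ be the absolute value of the determinant of $m_\theta:\cV\to E$, and let $\Theta\subset E$ be an open set on which $J>0$. A translate $\cA$ of $\cV$ is called a \emph{slice}. For $\theta\in\Theta$, exactly one point of $\cA$ satisfies $m_\theta=0$. We call it the \emph{center} of $\cA$ at $\theta$ and denote its operator by $\bH_\cA(\theta)$. The slice is \emph{regular} if
\begin{enumerate}
\item[(R1)] its points with $H>0$ are exactly its centers at the points of $\Theta$;
\item[(R2)] whenever $(z,H)\in\cA$ and $H$ is positive semidefinite and singular, some $e\in\ker H$ satisfies $\langle e,z\rangle\ne0$.
\end{enumerate}

\begin{lem}\label{integral}
If $\cA$ is regular and $\theta\in\Theta$, then
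$$
\nu_\theta^\cA(\dd s)=J(\theta)\,\phi\big(m_\theta(s);H\big)\,\mathbf 1_{H>0}\,\dd s
$$
is a probability measure on $\cA$. Under this measure, $Q_\theta$ has the law $\chi^2_n$, and $\wh\theta$ has the density \eqref{densG} with $\bH_\cA$ in place of $\bH_T$.
\end{lem}

The proof is in Appendix B. When only the diagonal of $H$ varies, the off-diagonal entries are nonpositive and $z$ has nonnegative entries, the total mass is the integral computed in \cite{STZ,LW}. The next lemma transfers this law to observed data.

\begin{lem}[Completion]\label{comp}
Let $(\dP_\theta)_{\theta\in\Theta}$ be probability measures on a $\sigma$-field $\cF$, and let $S$ be an $\cF$-measurable pair such that
\begin{equation}\label{LR}
\frac{\dd\dP_{\theta'}}{\dd\dP_\theta}=\exp\big(\ell_S(\theta')-\ell_S(\theta)\big),\qquad\theta,\theta'\in\Theta.
\end{equation}
Let $\cA$ be a deterministic regular slice such that $\cA-S$ is almost surely regular. Under $\dP_\theta$, draw $\Delta$ with conditional law $\nu_\theta^{\cA-S}$ given $\cF$. Then $\wt S=S+\Delta$ has the law $\nu_\theta^\cA$.
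\end{lem}

\begin{proof}
Put
$$
L_{\theta'}(s)=\frac{J(\theta')}{J(\theta)}\exp\big(\ell_s(\theta')-\ell_s(\theta)\big).
$$
By \eqref{Qs}, this is the density of $\nu_{\theta'}$ with respect to $\nu_\theta$ on every regular slice. We multiply $L_{\theta'}(\Delta)$ by \eqref{LR} and use the linearity of $s\mapsto\ell_s$. On the enlarged space, this gives
\begin{equation}\label{LR2}
\frac{\dd\dP_{\theta'}}{\dd\dP_\theta}=L_{\theta'}(\wt S).
\end{equation}
Hence $\exp(\ell_s(\theta')-\ell_s(\theta))$ has the same integral $J(\theta)/J(\theta')$ under the law of $\wt S$ and under $\nu_\theta^\cA$. Both laws are carried by $\cA$.

Consider the map that sends $\theta'$ to the linear form $s\mapsto\ell_s(\theta')-\ell_s(\theta)$ on $\cV$. Its differential at $\theta$ is the transpose of $m_\theta:\cV\to E$, which is invertible. Its image thus contains a neighborhood of zero. The two laws have the same finite Laplace transform near zero, so they coincide.
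\end{proof}

Now let $(S_t)$ be a process such that \eqref{LR} holds with $S=S_\tau$ on $\cF_\tau$, for every bounded stopping time $\tau$. For each $T$, suppose that Lemma \ref{comp} applies with a stopping time $\tau\le T$ and a slice $\cA_T$, and call the result $\wt S_T$. We write $\bH_T=\bH_{\cA_T}$ and
$$
\wh\theta_T=\wh\theta(S_T),\qquad Q_T=Q_\theta(S_T),\qquad\wt\theta_T=\wh\theta(\wt S_T),\qquad\wt Q_T=Q_\theta(\wt S_T).
$$
For $v\in E\setminus\{0\}$, let $t_v(s)=\langle v,\wh\theta(s)-\theta\rangle/\langle v,H^{-1}v\rangle^{1/2}$, with $t_v(s)=0$ unless $H>0$.

\begin{lem}[Comparison]\label{compar}
Fix $\theta\in\Theta$. Assume that, for some $\gamma,C>0$ and all $T\ge2$,
\begin{enumerate}
\item[(C1)] $\bH_T(\theta)/T$ converges to a positive definite operator as $T\to\infty$;
\item[(C2)] $\dP_\theta(\tau<T)\le Ce^{-\gamma T}$;
\item[(C3)] $\dE_{\theta'}\exp\big(\gamma\operatorname{dist}(S_T,\cA_T)\big)\le T^C$ for all $\theta'$ in a fixed neighborhood of $\theta$.
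\end{enumerate}
Then, with other constants, \eqref{couple} and \eqref{ratio} hold with $\chi^2_n$ for $T\ge C$ and $0\le r\le\gamma\sqrt T$. If $t_v(\wt S_T)^2$ has the law $\chi^2_1$ for every $T$, then \eqref{ratio} also holds for $t_v(S_T)^2$ and $\chi^2_1$.
\end{lem}

The proof is in Appendix C. We end this section with a supply of regular slices. Let $E$ be a finite product of spaces of symmetric matrices, possibly of size one, with the trace inner product. Let $\Theta$ be the set of elements whose blocks are all positive definite. Given $z\in E$ and real numbers $w_{ij}=w_{ji}$, denote by $\cA(z,w)$ the set of pairs $(z,H)$ such that
\begin{equation}\label{form}
\langle u,Hu\rangle=\sum_i\tr(h_iu_i^2)-2\sum_{i<j}w_{ij}\tr u_i\,\tr u_j
\end{equation}
for some $h\in E$. These are translates of $\cV=\cA(0,0)$. For a square matrix $A$ with eigenvalues $\lambda_k$, let
$$
\Lambda(A)=\prod_{k\le l}(\lambda_k+\lambda_l).
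$$
This is the determinant of $h\mapsto Ah+hA^\tp$ on symmetric matrices. Thus $J(\theta)$ is proportional to $\prod_i\Lambda(\theta_i)$.

\begin{lem}\label{regular}
If $z\in\Theta$ and all $w_{ij}\ge0$, then $\cA(z,w)$ is regular.
\end{lem}

\begin{proof}
Let $u^\sharp$ be obtained from $u$ by taking the matrix absolute value of each block. This operation preserves the norm and does not increase \eqref{form}. The smallest eigenvalue $\lambda$ of $H$ therefore has an eigenvector $e$ with positive semidefinite blocks. Since $\langle e,z\rangle>0$, we obtain (R2). If $H\theta=z$ with $\theta\in\Theta$, then $\lambda\langle e,\theta\rangle=\langle e,z\rangle$, so $H>0$.

Conversely, let $H>0$ and $\vartheta=H^{-1}z$. Then $\vartheta$ is the unique maximizer of $\ell_s$ and $\ell_s(\vartheta^\sharp)\ge\ell_s(\vartheta)$, so $\vartheta=\vartheta^\sharp$. The equation $H\vartheta=z$ now gives $h_i\vartheta_i+\vartheta_ih_i\ge2z_i>0$. Hence each $\vartheta_i$ is invertible, and $\vartheta\in\Theta$.
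\end{proof}

\section{Exact law for the Heston model}
The process $U=(Y-\rho X)/\sqrt{1-\rho^2}$ has martingale part $2\int\sqrt X\,\dd W$. We use the affine change of parameters
$$
\xi=\tfrac14(a-2,\,-b)^\tp,\qquad\zeta=\frac{(c-\rho a,\ \rho b-d)^\tp}{4\sqrt{1-\rho^2}},
$$
so that $(\xi,\zeta)$ ranges over $(0,\infty)^2\times\dR^2$. Let $O=\operatorname{diag}(1,-1)$. By Appendix A, \eqref{LR} holds for the pair $S_t=((z_t,z_t'),H_t\oplus H_t)$, where
\begin{equation}\label{SH}
H_t=4\,OK_tO,\qquad
z_t=\begin{pmatrix}\log(X_t/x_0)\\x_0+2t-X_t\end{pmatrix},\qquad
z_t'=\begin{pmatrix}\int_0^tX_s^{-1}\dd U_s\\U_0-U_t\end{pmatrix}.
\end{equation}
The two parts of the score are
\begin{equation}\label{scores}
z_t-H_t\xi=2OM_t,\qquad z_t'-H_t\zeta=\frac{2O(N_t-\rho M_t)}{\sqrt{1-\rho^2}}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{exact}]
Consider $\cA(z,w)$ with two blocks of size one, so that $H$ has a free diagonal $(h_1,h_2)$ and off-diagonal entry $-w$. Set
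$$
\cA'(z,w)=\big\{((z,z'),H\oplus H):(z,H)\in\cA(z,w),\ z'\in\dR^2\big\}.
$$
These are translates of the four-dimensional space $\cA'(0,0)$, for which $J=\xi_1\xi_2$. As $z'$ is free, Lemma \ref{regular} shows that $\cA'(z,w)$ is regular when $z\in(0,\infty)^2$ and $w\ge0$. Under the measure of Lemma \ref{integral}, $(z,H)$ has the law $\nu_\xi^{\cA(z,w)}$ and, given $H$, the vector $z'-H\zeta$ is centered Gaussian with covariance $H$.

Take $\cA_T=\cA'(\eta,4T)$ with $\eta=(\kappa_T,x_0+2T)^\tp$. Then
$$
\cA_T-S_\tau=\cA'\big(\eta-z_\tau,4(T-\tau)\big),\qquad
\eta-z_\tau=\begin{pmatrix}\kappa_T-\log(X_\tau/x_0)\\X_\tau+2(T-\tau)\end{pmatrix}.
$$
Both coordinates are positive because $0<X_\tau\le x_0+T$, so Lemma \ref{comp} applies. Write the matrix block of $\Delta$ as $4ODO$. The first part of its score is then $2O\mu$, and $(D_1,D_2)$ has the density \eqref{draw}. The second part can be written $2OD^{1/2}G$. In view of \eqref{scores}, $\Delta$ is the completion of Section 2.

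The center of $\cA_T$ at the point corresponding to $\vartheta$ has matrix block $4OKO$, where $K_{12}=T$ and
$$
K\,(\alpha-2,\ \beta)^\tp=(\kappa_T,\ -x_0-2T)^\tp .
$$
This gives $K=\bK_T(\alpha,\beta)$. The likelihood ratio statistic and the form of \eqref{densG} are preserved by affine changes of parameters. Thus (i) and (ii) follow from Lemmas \ref{integral} and \ref{comp}.

We turn to (iii). Let $H=4O\wt K_TO$, with diagonal $(h_1,h_2)$, and let $w=4T$ and $m=\eta-H\xi$. Put
$$
h'=h_2-w^2/h_1,\qquad\eta'=\eta_2+w\eta_1/h_1,\qquad m'=m_2+wm_1/h_1=\eta'-h'\xi_2 .
$$
Then $\wt t_{2,T}^{\;2}=m'^2/h'$ and $\phi(m;H)=\phi(m_1;h_1)\,\phi(m';h')$, where $m_1$ does not involve $h_2$. Given $h_1$, the variable $h'$ therefore has a density proportional to $\phi(\eta'-h'\xi_2;h')$ on $(0,\infty)$, with $\eta'>0$. By Lemmas \ref{integral} and \ref{regular} in dimension one, $m'^2/h'$ has the law $\chi^2_1$. Exchanging the indices gives the result for $\wt t_{1,T}$.

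Finally, for $i=1,2$, the conditional Gaussian law of the second part of the score gives
$$
\wt t_{i+2,T}=\rho\,\wt t_{i,T}+\sqrt{1-\rho^2}\,G_i',
$$
where $G_i'$ is standard Gaussian and independent of $H$, hence of $\wt t_{i,T}$. Since $G_i'$ is symmetric, the law of $|\wt t_{i+2,T}|$ depends only on the law of $|\wt t_{i,T}|$. We may thus replace $\wt t_{i,T}$ by a standard Gaussian variable, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tails}]
We check the assumptions of Lemma \ref{compar}. We have
$$
\frac{\bK_T(a,b)}T\longrightarrow\Sigma=\begin{pmatrix}-b/(a-2)&1\\1&-a/b\end{pmatrix}>0,
$$
which gives (C1). The distance from $S_T$ to $\cA_T$ is at most $C(\log T+|\log X_T|+X_T)$. Hence (C3) and (C2) follow from \eqref{moment} and \eqref{stop} in Appendix A. Each $t_{i,T}$ is of the form $t_v(S_T)$, so Theorem \ref{exact}(iii) gives the last assertion.
\end{proof}

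\section{Exact law for the three other families}
\begin{proof}[Proof of Theorem \ref{others}]
For each model we give $S_t$, $\tau$ and $\cA_T$, and we check the assumptions of Lemmas \ref{comp} and \ref{compar}. The likelihoods come from Appendix A.

\smallskip
\noindent\emph{Model} (OU). Let $E=\dR^{p\times p}$. We have
$$
z_t=-\int_0^t\dd X_s\,X_s^\tp,\qquad H_tu=uh_t,\qquad h_t=\int_0^tX_sX_s^\tp\dd s,
$$
and It\^o's formula gives $z_t+z_t^\tp=x_0x_0^\tp+tI_p-X_tX_t^\tp$. For a symmetric matrix $\eta$, let $\cA[\eta]$ be the set of pairs $(z,u\mapsto uh)$ with $z+z^\tp=\eta$ and $h$ symmetric. The space $\cV=\cA[0]$ has dimension $p(p-1)/2+p(p+1)/2=p^2$. Since $m_\theta=z-\theta h$, the function $J$ is proportional to $\Lambda$. The center of $\cA[\eta]$ at $\vartheta$ is given by the Lyapunov equation
\begin{equation}\label{lyap}
\vartheta h+h\vartheta^\tp=\eta,\qquad z=\vartheta h .
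\end{equation}

Let $\eta>0$. By Lyapunov's theorem, a couple $(\vartheta,h)$ solving \eqref{lyap} has $h>0$ if and only if $\vartheta\in\Theta$. This is (R1). If $hv=0$ with $v\ne0$, then $e=vv^\tp$ lies in $\ker H$ and $\langle e,z\rangle=v^\tp\eta v/2>0$. This is (R2).

Take $\tau=T$ and $\cA_T=\cA[x_0x_0^\tp+(T+1)I_p]$, so that $\bH_T$ is given by \eqref{lyap}. The slice $\cA_T-S_T=\cA[I_p+X_TX_T^\tp]$ is regular. The limit in (C1) comes from the regular slice $\cA[I_p]$. Condition (C3) holds because $X_T$ is Gaussian, with mean and covariance bounded uniformly in $T$ and locally uniformly in the parameter.

\smallskip
\noindent\emph{Model} (W). In the notation of Appendix A, we take $V(x)=(\log\det x,-x)$. We have $\Gamma(f,f)=4\tr(\nabla f\,x\,\nabla f)$ and $L_0V=(0,-(p+1)I_p)$, see \cite{Bru}. Therefore
$$
z_t=\big(\log\det X_t-\log\det x_0,\ x_0+(p+1)tI_p-X_t\big),
$$
$$
\langle u,H_tu\rangle=4u_1^2\int_0^t\tr X_s^{-1}\dd s+4\tr\Big(u_2^2\int_0^tX_s\,\dd s\Big)-8t\,u_1\tr u_2 .
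$$
Thus $S_t\in\cA(z_t,4t)$, and $J(\theta)$ is proportional to $\theta_1\Lambda(\theta_2)$. Take
$$
\tau=T\wedge\inf\{t:\tr X_t\ge\tr x_0+T\},\qquad\cA_T=\cA(\eta,4T),
$$
$$
\eta=\big(1+p\log(\tr x_0+T)-\log\det x_0,\ x_0+(p+1)TI_p\big).
$$
Both $\eta$ and $\eta-z_\tau$ belong to $\Theta$. By Lemma \ref{regular}, $\cA_T$ and $\cA_T-S_\tau$ are regular. The operator $\bH_T(\vartheta)$ is \eqref{form} with $w_{12}=4T$ and
$$
h_1\vartheta_1=\eta_1+4T\tr\vartheta_2,\qquad h_2\vartheta_2+\vartheta_2h_2=2\eta_2+8T\vartheta_1I_p .
$$

The limit $H_*$ in (C1) has the form \eqref{form} with $w_{12}=4$, and $H_*\theta=(0,(p+1)I_p)$. As in Lemma \ref{regular}, its smallest eigenvalue $\lambda$ has an eigenvector $e$ with positive semidefinite blocks, and $\lambda\langle e,\theta\rangle=(p+1)\tr e_2$. Since $w_{12}\neq0$, the vector $(1,0)$ is not an eigenvector. Hence $e_2\ne0$ and $\lambda>0$. Conditions (C2) and (C3) follow from \eqref{stop} and \eqref{moment}.

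\smallskip
\noindent\emph{Model} (P). Let $V_i=\log P_i$. Then $L_0V_i=\frac12\dv F_i$ is a constant, which we call $-k_i$. For $i\ne j$, the symmetry of $g$ gives
$$
P_i\,F_i\cdot\nabla P_j=P_j\,F_j\cdot\nabla P_i .
$$
So $P_j$ divides $F_i\cdot\nabla P_j$, whose degree is at most that of $P_j$. It follows that $\Gamma(V_i,V_j)=F_i\cdot\nabla P_j/P_j$ is a constant, which we call $-w_{ij}$.

We claim that $w_{ij}\ge0$ and $k_i>0$. Let $\psi_t$ be the flow of $F_i$. Along it, $P_j$ is multiplied by $e^{-w_{ij}t}$ for $j\ne i$, and $P_i$ does not decrease as long as the orbit is in $\cD$. The orbit cannot reach $\partial\cD$, so $\psi_t(\cD)\subset\cD$ for $t\ge0$. As $P_j<1$ on $\cD$, we get $w_{ij}\ge0$. Moreover, $P_i$ increases strictly wherever $\nabla P_i\ne0$, and the Jacobian of $\psi_t$ is $e^{-2k_it}$. For $t>0$, we obtain
$$
\int_\cD P_i<\int_\cD P_i\circ\psi_t=e^{2k_it}\int_{\psi_t(\cD)}P_i\le e^{2k_it}\int_\cD P_i,
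$$
which proves the claim.

Let $m^i$ be the local martingale part of $V_i(X)$. Up to the exit time from $\cD$,
$$
V_i(X_t)=V_i(x_0)-\Big(k_i+\sum_{j\ne i}w_{ij}\theta_j\Big)t+m_t^i+\theta_i\langle m^i\rangle_t .
$$
The last two terms form a time-changed Brownian motion with positive drift, which is bounded below. Hence $X$ never leaves $\cD$, and Appendix A applies.

We have $S_t\in\cA(z_t,tw)$ with $z_t=V(X_t)-V(x_0)+tk$, and $J(\theta)$ is proportional to $\prod_i\theta_i$. Take $\tau=T$ and $\cA_T=\cA(\eta,Tw)$ with $\eta=Tk-V(x_0)$. This slice and $\cA_T-S_T=\cA(-V(X_T),0)$ are regular by Lemma \ref{regular}. The matrix $\bH_T(\vartheta)$ has off-diagonal entries $-Tw_{ij}$ and diagonal entries $(\eta_i+T\sum_{j\ne i}w_{ij}\vartheta_j)/\vartheta_i$. Condition (C1) holds because $\cA(k,w)$ is regular, and (C3) follows from \eqref{moment}.
\end{proof}

\begin{rem}
In model (P), the completion adds to the $i$-th diagonal entry of the information the last passage time at level $-\log P_i(X_T)$ of an independent Brownian motion with drift $\theta_i$. The result is the random Schr\"odinger matrix of \cite{STZ,LW} with conductances $Tw_{ij}$. In the variables $u_i=\log(\vartheta_i/\theta_i)$, the exponent in \eqref{densG} is
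$$
-T\sum_{i<j}w_{ij}\theta_i\theta_j\big(\cosh(u_i-u_j)-1\big)-\sum_i\eta_i\theta_i(\cosh u_i-1),
$$
and \eqref{densG} becomes the law of the horospherical field of the sigma model of \cite{DSZ}. The Wright-Fisher diffusion corresponds to the complete graph, with $w_{ij}=1$ and $k_i=(n-1)/2$.
\end{rem}

\appendix
\section{Likelihoods and moment bounds}
Consider a diffusion with smooth coefficients and positive definite diffusion matrix $g$ on an open set. Suppose that its drift is $f_0+g\,\Phi\theta$, where $\Phi(x)$ is a linear map, and that it does not leave the open set for any $\theta\in\Theta$. Girsanov's theorem, localized at the exit times of compact sets, gives \eqref{LR} at every bounded stopping time, with
$$
z_t=\int_0^t\Phi(X_s)^\tp\big(\dd X_s-f_0(X_s)\dd s\big),\qquad H_t=\int_0^t(\Phi^\tp g\,\Phi)(X_s)\,\dd s .
$$
Let $L_0$ be the generator for $\theta=0$, and let $\Gamma(f,f')=\nabla f^\tp g\nabla f'$. If $\Phi\theta=\nabla\langle\theta,V\rangle$ for a smooth $E$-valued function $V$, It\^o's formula turns this into
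$$
z_t=V(X_t)-V(x_0)-\int_0^tL_0V(X_s)\,\dd s,\qquad
\langle u,H_tu\rangle=\int_0^t\Gamma(\langle u,V\rangle,\langle u,V\rangle)(X_s)\,\dd s .
$$
The variance in \eqref{hm} is of this type, with parameter $\xi$, $V(x)=(\log x,-x)$ and $L_0V=(0,-2)$. Adding the coordinate $U$ gives \eqref{SH}. The Wishart process stays positive definite by \cite{Bru}.

For the Heston variance and for the models (W) and (P), the invariant law $\pi_\theta$ has a density proportional to $e^{2\langle\theta,V\rangle}$. For small $\gamma>0$, the integral $\pi_{\theta'}(e^{\gamma|V|})$ is thus bounded for $\theta'$ near $\theta$. Let $f\ge0$ be bounded and continuous, let $u(t,x)$ be the expectation of $f(X_t)$ under $\theta'$ when $X_0=x$, and let $\mathcal B$ be a small ball around $x_0$. The parabolic Harnack inequality \cite{KS} and the invariance of $\pi_{\theta'}$ give, for $T\ge2$,
$$
u(T,x_0)\le C\inf_{\mathcal B}u(T+1,\cdot)\le C\,\pi_{\theta'}(f)/\pi_{\theta'}(\mathcal B).
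$$
The constant depends only on local bounds for the coefficients and their ellipticity. By monotone convergence,
\begin{equation}\label{moment}
\sup_{T\ge2}\dE_{\theta'}\,e^{\gamma|V(X_T)|}\le C\qquad\text{for $\theta'$ near $\theta$.}
\end{equation}

For the Heston variance and for (W), the process $\tr X$ has drift at most $C-\gamma\tr X$ and quadratic variation $4\int\tr X\,\dd t$. For small $\varepsilon>0$, the generator applied to $e^{\varepsilon\tr x}$ is therefore bounded above. Hence $\dE_\theta e^{\varepsilon\tr X_\tau}\le C(1+T)$, and
\begin{equation}\label{stop}
\dP_\theta(\tau<T)\le C(1+T)e^{-\varepsilon T}.
\end{equation}

\section{Proof of the integral formula}
We prove Lemma \ref{integral}. We use $m=m_\theta(s)$ as a coordinate on $\cA$, so that $\dd m=J(\theta)\dd s$. Then $H(m)=H_0+A(m)$, where $A$ is linear and $H_0>0$ by (R1). On the convex open set $\Omega=\{m:H(m)>0\}$, the function
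$$
Q(m)=\langle m,H(m)^{-1}m\rangle=\sup_v\big(2\langle v,m\rangle-\langle v,H(m)v\rangle\big)
$$
is convex and vanishes only at zero. Put
$$
F(r)=\int_{Q\le r^2}\det H(m)^{-1/2}\,\dd m .
$$
The image of $\nu_\theta^\cA$ by $\sqrt Q$ is $(2\pi)^{-n/2}e^{-r^2/2}\dd F(r)$. We show that $F$ is analytic, and then compute its Taylor series at zero.

\smallskip
\noindent\emph{Step 1: the sets $\{Q\le r^2\}$ are compact in $\Omega$.} On such a set,
$$
|m|^2\le r^2\|H(m)\|\le Cr^2(1+|m|),
$$
so the set is bounded. Let $m_k\in\Omega$ converge to $m\in\partial\Omega$, and let $e\in\ker H(m)$ be given by (R2). Then $\langle e,m\rangle=\langle e,z\rangle\ne0$, and
$$
Q(m_k)\ge\frac{\langle e,m_k\rangle^2}{\langle e,H(m_k)e\rangle}\longrightarrow+\infty .
$$

\smallskip
\noindent\emph{Step 2: analyticity.} For a unit vector $\omega$ and $t\omega\in\Omega$, consider
$$
(t,\omega)\longmapsto t\,\langle\omega,H(t\omega)^{-1}\omega\rangle^{1/2}.
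$$
This function is analytic and equals $\sqrt{Q(t\omega)}$ for $t\ge0$. Its derivative in $t$ is positive at $t=0$, and also for $t>0$ by convexity of $Q$. By Step 1, it takes all values in $[0,\infty)$ on each ray. Its inverse $t(r,\omega)$ is thus jointly analytic near every point with $r\ge0$. Since the sphere is compact,
$$
F(r)=\int_{|\omega|=1}\int_0^{t(r,\omega)}\det H(t\omega)^{-1/2}\,t^{n-1}\dd t\,\dd\omega
$$
is analytic on a neighborhood of $[0,\infty)$. Near zero, we can write $F'(r)=r^{n-1}\sum_{k\ge0}f_kr^k$.

\smallskip
\noindent\emph{Step 3: the coefficients.} Choose $r_0>0$ so that $H_0/2\le H(m)\le2H_0$ on the convex set $\{Q\le r_0^2\}$. For $\varepsilon>0$, let
$$
I(\varepsilon)=(2\pi\varepsilon^2)^{-n/2}\int_0^{r_0}e^{-r^2/(2\varepsilon^2)}F'(r)\,\dd r .
$$
By Watson's lemma, $I(\varepsilon)$ has the asymptotic expansion $\sum_kc_kf_k\varepsilon^k$ at zero, with
$$
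c_k=(2\pi)^{-n/2}\int_0^\infty r^{n-1+k}e^{-r^2/2}\dd r>0 .
$$
On the other hand, the substitution $m=\varepsilon x$ gives
$$
I(\varepsilon)=\int_{Q(\varepsilon x)\le r_0^2}\phi\big(x;H_0+\varepsilon A(x)\big)\,\dd x .
$$
By the heat equation, the $k$-th derivative of the integrand in $\varepsilon$ is
\begin{equation}\label{heat}
2^{-k}\sum A_{i_1j_1}(x)\cdots A_{i_kj_k}(x)\,
\big(\partial_{i_1}\partial_{j_1}\cdots\partial_{i_k}\partial_{j_k}\phi\big)\big(x;H_0+\varepsilon A(x)\big),
\end{equation}
where the derivatives act on the first argument of $\phi$ only. For $x$ in the domain of integration, \eqref{heat} is bounded by $C_ke^{-\gamma|x|^2}$, and the same holds with any $\varepsilon'\in[0,\varepsilon]$ in place of $\varepsilon$. The domain contains a ball of radius $\gamma/\varepsilon$. By Taylor's formula, $k!\,c_kf_k$ is therefore the integral of \eqref{heat} over $E$ at $\varepsilon=0$.

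In this integral, polynomials of degree $k$ are integrated against derivatives of order $2k$ of the fixed density $\phi(\cdot\,;H_0)$. Integration by parts gives zero for $k\ge1$, while $k=0$ gives one. Hence $F'(r)=r^{n-1}/c_0$ near zero, and on all of $[0,\infty)$ by Step 2. This proves that $\nu_\theta^\cA$ is a probability measure under which $Q_\theta$ has the law $\chi^2_n$.

\smallskip
\noindent\emph{Step 4: the density.} By (R1), $\wh\theta$ is a diffeomorphism from $\cA\cap\{H>0\}$ onto $\Theta$. Differentiating $z-H\vartheta=0$ gives $m_\vartheta(\dd s)=H\,\dd\vartheta$. The volume elements thus satisfy $J(\vartheta)\,\dd s=\det H\,\dd\vartheta$. Since $m_\theta(s)=H(\vartheta-\theta)$, we obtain \eqref{densG}.\qed

\section{Proof of the comparison lemma}
We prove Lemma \ref{compar}. Throughout, $T$ is large, and the constants $\gamma$ and $C$ may change from line to line.

\smallskip
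\noindent\emph{Step 1: size of the completion.} Let $\theta'$ lie in a small compact neighborhood of $\theta$. Let $s=(z,H)$, with $H>0$, belong to a slice at distance $\delta$ from the origin. Since $m_{\theta'}$ is invertible on $\cV$, we have $|s|\le C(\delta+|m_{\theta'}(s)|)$. We also have $|m_{\theta'}(s)|^2\le C|s|\,Q_{\theta'}(s)$. Therefore
$$
|s|\le C\big(\delta+Q_{\theta'}(s)\big).
$$
Under $\dP_{\theta'}$, the variable $Q_{\theta'}(\Delta)$ has the law $\chi^2_n$. With (C3), we obtain for all $k\ge0$
\begin{equation}\label{size}
\dP_{\theta'}(\tau=T,\ |\Delta|>k)\le T^Ce^{-\gamma k}.
\end{equation}

\smallskip
\noindent\emph{Step 2: a deterministic comparison.} For a small $\varepsilon>0$, let
$$
\mathcal G=\{\tau=T,\ \wt Q_T\le\varepsilon^2T,\ |\Delta|\le\varepsilon T\}.
$$
Let $\wt m$ and $\wt H$ be the score at $\theta$ and the operator of $\wt S_T$. We have $\wt H=\bH_T(\theta)+A(\wt m)$, where the linear map $A$ does not depend on $T$. On $\mathcal G$, it follows that $|\wt m|^2\le C\varepsilon^2T(T+|\wt m|)$, so $|\wt m|\le C\varepsilon T$. Let $H_*$ be the limit in (C1). If $\varepsilon$ is small enough, both $S_T/T$ and $\wt S_T/T$ then lie in the compact convex set
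$$
\{s:H_*/2\le H\le2H_*,\ |m_\theta(s)|\le1\},
$$
and $|\wt\theta_T-\theta|\le C\varepsilon$. We fix $\varepsilon$ so that this last ball is contained in the neighborhood of Step 1. By (C2), \eqref{size} and the law of $\wt Q_T$,
\begin{equation}\label{good}
\dP_\theta(\mathcal G^c)\le e^{-\gamma T}.
\end{equation}

The maps $H^{-1}m_\theta$, $H^{-1/2}m_\theta$ and $t_v$ are smooth on $\{H>0\}$ and homogeneous in $s$, of degrees $0$, $1/2$ and $1/2$. Let $\Psi$ denote $\sqrt{Q_\theta}$ or $|t_v|$. On $\mathcal G$, we deduce that
\begin{equation}\label{lip}
|\wh\theta_T-\wt\theta_T|\le C_0|\Delta|/T,\qquad|\Psi(S_T)-\Psi(\wt S_T)|\le C_0|\Delta|/\sqrt T .
\end{equation}

\smallskip
\noindent\emph{Step 3: the completion stays small in the tails.} Choose a $T^{-1/2}$-net of the ball of center $\theta$ and radius $C\varepsilon$, with at most $CT^{n/2}$ points. On $\mathcal G$, the point $\theta'$ of the net closest to $\wt\theta_T$ satisfies
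$$
\ell_{\wt S_T}(\theta')-\ell_{\wt S_T}(\theta)
=\tfrac12\wt Q_T-\tfrac12\langle\theta'-\wt\theta_T,\wt H(\theta'-\wt\theta_T)\rangle\ge\tfrac12\wt Q_T-C .
$$
We change the measure by \eqref{LR2}, apply \eqref{size} and sum over the net. For some $\gamma_1>0$, all real $x$ and all $k\ge0$, this gives
$$
\dP_\theta(\mathcal G,\ \wt Q_T\ge x,\ |\Delta|>k)\le T^Ce^{-x/2-\gamma_1k}.
$$
On $\mathcal G\cap\{k<|\Delta|\le k+1\}$, the inequality $\max(Q_T,\wt Q_T)\ge r^2$ and \eqref{lip} imply
$$
\wt Q_T\ge r^2-2C_0r(k+1)/\sqrt T .
$$
Let $r\le\gamma_2\sqrt T$ with $C_0\gamma_2\le\gamma_1/2$. This event then has probability at most $T^Ce^{-r^2/2-\gamma_1k/2}$. We sum over $k\ge\lfloor C_1\log T\rfloor$ with $C_1$ large, and add \eqref{good}, decreasing $\gamma_2$ if necessary. The event $\mathcal N=\mathcal G^c\cup\{|\Delta|>C_1\log T\}$ thus satisfies
\begin{equation}\label{bad}
\dP_\theta\big(\mathcal N,\ \max(Q_T,\wt Q_T)\ge r^2\big)\le T^{-3}e^{-r^2/2}.
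\end{equation}
Together with \eqref{lip}, this proves \eqref{couple}.

\smallskip
\noindent\emph{Step 4: the ratio.} Let $q(r)=\dP_\theta(\Psi(\wt S_T)>r)$, which is the tail of a fixed chi distribution, and let $\delta=C_0C_1\log T/\sqrt T$. By the Cauchy-Schwarz inequality, $\Psi\le\sqrt{Q_\theta}$. So \eqref{lip} and \eqref{bad} give
$$
q(r+\delta)-T^{-3}e^{-r^2/2}\le\dP_\theta\big(\Psi(S_T)>r\big)\le q(r-\delta)+T^{-3}e^{-r^2/2}.
$$
For $r>0$, a chi tail satisfies $|(\log q)'(r)|\le C(1+r)$ and $q(r)\ge\gamma e^{-r^2/2}/(1+r)$. Hence
$$
|\log q(r\pm\delta)-\log q(r)|\le C(1+r)\delta .
$$
We decrease $\gamma_2$ once more, without changing $C_1$, so that the right-hand side is at most $\log T$. The remainder $T^{-3}e^{-r^2/2}$ is then at most $CT^{-3/2}q(r+\delta)$, and \eqref{ratio} follows.\qed

\begin{rem}
The MDP of \cite{dR2} can be recovered at every speed $\lambda_T\to\infty$ with $\lambda_T=o(T)$. For $\wt\theta_T$, it is read from \eqref{densH}, with exponential tightness given by Step 2 and the law of $\wt Q_T$. By \eqref{size}, \eqref{good} and \eqref{lip}, the normalized errors of $\wh\theta_T$ and $\wt\theta_T$ are exponentially equivalent. The rate function is $u\mapsto\frac18u^\tp(R^{-1}\otimes\Sigma)u$. This agrees with the proof in \cite{dR2}; in the statement of Theorem 2.2 of its arXiv version, the cross term should be divided by four.
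\end{rem}

\begin{thebibliography}{99}
\bibitem{AKR} A. Alfonsi, A. Kebaier and C. Rey, Maximum likelihood estimation for Wishart processes, \emph{Stochastic Process. Appl.} 126 (2016).
\bibitem{BOZ} D. Bakry, S. Orevkov and M. Zani, Orthogonal polynomials and diffusion operators, arXiv:1309.5632.
\bibitem{BP} M. Barczy and G. Pap, Asymptotic properties of maximum likelihood estimators for Heston models based on continuous time observations, \emph{Statistics} 50 (2016).
\bibitem{BN} O. E. Barndorff-Nielsen, On a formula for the distribution of the maximum likelihood estimator, \emph{Biometrika} 70 (1983).
\bibitem{BR} B. Bercu and A. Rouault, Sharp large deviations for the Ornstein-Uhlenbeck process, \emph{Theory Probab. Appl.} 46 (2002).
\bibitem{BJ} P. Bl{\ae}sild and J. L. Jensen, Saddlepoint formulas for reproductive exponential models, \emph{Scand. J. Statist.} 12 (1985).
\bibitem{Bru} M.-F. Bru, Wishart processes, \emph{J. Theoret. Probab.} 4 (1991).
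\bibitem{DZ} N. Demni and M. Zani, Large deviations for statistics of the Jacobi process, \emph{Stochastic Process. Appl.} 119 (2009).
\bibitem{DSZ} M. Disertori, T. Spencer and M. R. Zirnbauer, Quasi-diffusion in a 3D supersymmetric hyperbolic sigma model, \emph{Comm. Math. Phys.} 300 (2010).
\bibitem{dR1} M. du Roy de Chaumaray, Large deviations for the squared radial Ornstein-Uhlenbeck process, arXiv:1407.4949.
\bibitem{dR2} M. du Roy de Chaumaray, Moderate deviations for parameters estimation in a geometrically ergodic Heston process, arXiv:1607.05842.
\bibitem{Hes} S. L. Heston, A closed-form solution for options with stochastic volatility with applications to bond and currency options, \emph{Rev. Financ. Stud.} 6 (1993).
\bibitem{Jen} P. A. Jenkins, The mutual arrangement of Wright-Fisher diffusion path measures and its impact on parameter estimation, arXiv:2410.15955.
\bibitem{KS} N. V. Krylov and M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, \emph{Math. USSR Izv.} 16 (1981).
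\bibitem{LW} G. Letac and J. Weso{\l}owski, Multivariate reciprocal inverse Gaussian distributions from the Sabot-Tarr\`es-Zeng integral, arXiv:1709.04843.
\bibitem{Ov} L. Overbeck, Estimation for continuous branching processes, \emph{Scand. J. Statist.} 25 (1998).
\bibitem{STZ} C. Sabot, P. Tarr\`es and X. Zeng, The vertex reinforced jump process and a random Schr\"odinger operator on finite graphs, \emph{Ann. Probab.} 45 (2017).
\bibitem{SZ} C. Sabot and X. Zeng, Hitting times of interacting drifted Brownian motions and the vertex reinforced jump process, \emph{Ann. Probab.} 48 (2020).
\bibitem{Sh} J. Shuster, On the inverse Gaussian distribution function, \emph{J. Amer. Statist. Assoc.} 63 (1968).
\bibitem{Z} M. Zani, Large deviations for squared radial Ornstein-Uhlenbeck processes, \emph{Stochastic Process. Appl.} 102 (2002).
\end{thebibliography}

\end{document}
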